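\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\def\RB{\mathbb{R}}
\def\MB{\mathbb{M}}
\def\FC{\mathcal{F}}
\def\EC{\mathcal{E}}
\def\AC{\mathcal{A}}
\def\XC{\mathcal{X}}
\def\YC{\mathcal{Y}}
\def\HC{\mathcal{H}}
\def\UC{\mathcal{U}}
\def\tN{\tilde{N}}
\def\hX{\hat{X}}
\def\hG{\hat{G}}
\def\hpi{\hat{\pi}}
\def\hmu{\hat{\mu}}
\def\eps{\varepsilon}
\def\ou{\overline{u}}
\def\uu{\underline{u}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}

\title{Dynamic robust duality in utility maximization:\\ existence and sharp conditions}
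\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an It\^o--L\'evy market with uncertain drift, \O ksendal and Sulem gave a dynamic relation between two problems:
\begin{enumerate}
\item[(i)] a game in which an investor maximizes expected utility and an opponent perturbs the drift at a cost;
\item[(ii)] a dual minimization over perturbations and pricing densities.
\end{enumerate}
Their relation presupposes that a solution exists and is suitably integrable. We determine when it holds without such hypotheses, for Inada utilities $U$ of asymptotic elasticity less than one.

In the first part the fractions of wealth invested do not depend on the perturbation, and the penalty is convex and superlinear. Suppose that $xU'(x)$ is nondecreasing, or that the penalty takes only the values $0$ and $\infty$. Then, in every nondegenerate market with finite dual value, both problems have solutions and the dynamic relation holds. For every other pair of a utility and a deterministic, time-independent penalty, some Black--Scholes market has a duality gap.

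In the second part the investor uses nonanticipative strategies. We assume that the models are viable, that a uniform integrability condition holds, and that one Brownian motion is not traded. Then an optimal strategy exists and there is no gap, whatever the risk aversion. Here drift, volatility and jumps may all be uncertain, and no convexity or compactness of the uncertainty is needed.
\end{abstract}

\section{Introduction}

The aim of this paper is to turn the dynamic robust duality of \O ksendal and Sulem \cite{OS} into an existence theorem, and to find the exact range of preferences for which it holds.

We begin with the classical picture. Throughout, $U:(0,\infty)\to\RB$ is strictly increasing, strictly concave and $C^1$, with $U'(0)=\infty$ and $U'(\infty)=0$. We also assume that its asymptotic elasticity is less than one: $\limsup_{x\to\infty}xU'(x)/U(x)<1$, once a constant has been added to make $U(\infty)>0$. Let
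$$V(y)=\sup_{x>0}\{U(x)-xy\}\;;\quad y>0.$$
Values of $U$ and $V$ at $0$ and $\infty$ are understood as limits. The adjoint processes of a positive wealth process $X$ and a positive pricing density $G$ are
\begin{equation}\label{adj}
p_1(t)=E\Big[U'(X(T))\frac{X(T)}{X(t)}\,\Big|\,\FC_t\Big],\qquad
p_2(t)=E\Big[-V'(G(T))\frac{G(T)}{G(t)}\,\Big|\,\FC_t\Big].
\end{equation}
In a single model, Kramkov and Schachermayer \cite{KS} show that the optimal $X$ and $G$ satisfy $G(T)=U'(X(T))$ and that $XG$ is a martingale. This gives the \emph{dynamic duality relation}
\begin{equation}\label{dyn}
p_1(t)=G(t),\qquad p_2(t)=X(t)\;;\quad t\in[0,T].
\end{equation}

In the robust problem of \cite{OS}, an opponent adds a predictable process $\mu$ to the drift and pays $E\int_0^T\rho(\mu(t))dt$. Theorem 3.5 of \cite{OS} passes from a saddle point of this game to a solution of the dual problem and back, by means of \eqref{dyn}. It assumes that one of the two solutions is given, and that the other candidate is integrable or admissible. There is also a structural difficulty. The Hamiltonian is convex in $\mu$, but the payoff need not be. So the first order condition does not by itself show that the opponent is minimizing.

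In Section \ref{sec2} the investor's control is the vector of fractions of wealth, and it is the same process in all models. The penalty is convex and superlinear. We consider the conditions
\begin{enumerate}
\item[(a)] $x\mapsto xU'(x)$ is nondecreasing (for $U\in C^2$: relative risk aversion is at most one);
\item[(b)] $\rho$ takes only the values $0$ and $\infty$.
\end{enumerate}
Under either one, Theorem \ref{thA} gives a dual solution, a saddle point and \eqref{dyn} in every nondegenerate It\^o--L\'evy market with finite dual value. The filtration is arbitrary, the coefficients may be random and unbounded, and some of the perturbed models may admit arbitrage. Theorem \ref{thB} is the converse for deterministic, time-independent penalties: if (a) and (b) both fail, the game has no value in some Black--Scholes market.

In Section \ref{sec3} the investor may react to the past of the perturbation. Theorem \ref{thC} gives an optimal strategy, equality of the primal and dual values, and the correspondence between solutions, without (a) or (b). The uncertainty may affect all the coefficients, and it need not be convex or compact. We assume there that each model is viable, that a uniform integrability condition holds, and that some Brownian motion is orthogonal to the returns. In that generality we do not claim that a worst model exists.

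Most work on robust duality varies the probability measure and keeps the price process fixed. See Quenez \cite{Q} and Schied \cite{S} for dominated families. For nondominated ones see Neufeld and Nutz \cite{NN} (L\'evy triplets, logarithmic and power utility), and Bartl, Kupper and Neufeld \cite{BKN} and Criens and Niemann \cite{CN} (continuous prices, convex compact uncertainty). Expected utility is then linear in the opponent's variable. These results do not apply to the game of \cite{OS}, because a change of measure also changes the law of the coefficients, of the portfolio and of the penalty. Case (b) is nevertheless close in spirit to \cite{Q} and to the concave wealth equations of Cuoco and Cvitani\'c \cite{CC}.

For families of prices on one probability space, Chau and R\'asonyi \cite{CR} prove existence of optimal strategies under transaction costs. The closest formulation to ours is that of Guo, Langren\'e, Loeper and Ning \cite{GLLN}. In a Markovian diffusion model with convex compact control sets and a convex penalty on the covariance, they obtain equality of the open-loop and nonanticipative values, and they suggest that the drift can be treated similarly. Theorem \ref{thB} shows that, in our setting, the open-loop part of such a statement requires (a) or (b). The results that we quote are collected in Appendix \ref{app}.

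\section{Dynamic duality under drift uncertainty}\label{sec2}

\subsection{The market and the two robust problems}

Let $(\Omega,\FC,\{\FC_t\}_{0\le t\le T},P)$ satisfy the usual conditions, with $\FC_0$ trivial. It carries a multidimensional Brownian motion $B$ and a Poisson random measure $N$ with compensator $\nu(d\zeta)dt$, where $\nu$ is $\sigma$-finite. They need not generate the filtration. We write $\tN$ for the compensated measure, $\bullet$ for stochastic integrals and $\EC$ for stochastic exponentials. ``A.e.'' refers to $dt\times dP$, and $E[\xi]:=-\infty$ if $E[\xi^-]=\infty$.

The risk free asset has price $1$. The returns of $d$ risky assets are
\begin{equation}\label{R}
dR(t)=b(t)dt+\sigma(t)dB(t)+\int\gamma(t,\zeta)\tN(dt,d\zeta),\qquad R(0)=0.
\end{equation}
The coefficients are predictable, and
\begin{equation}\label{int}
\gamma_i>-1\ \ (1\le i\le d),\qquad \int_0^T\Big\{|b|+|\sigma|^2+\int|\gamma|^2d\nu\Big\}dt<\infty\quad\text{a.s.}
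\end{equation}
The market is called \emph{nondegenerate} if $\sigma\sigma^\top+\int\gamma\gamma^\top d\nu$ is invertible a.e. Pure jump markets are allowed.

The penalty $\rho(t,\omega,m)\in[0,\infty]$ is jointly measurable (predictable in $(t,\omega)$), and convex and lower semicontinuous in $m\in\RB^d$. We assume that $\rho(t,0)=0$ and $\rho(t,m)\ge\Phi(|m|)$, where $\Phi\ge0$ is deterministic and $\Phi(s)/s\to\infty$ as $s\to\infty$. Put
$$C(\mu)=E\int_0^T\rho(t,\mu(t))dt,\qquad \MB=\{\mu\text{ predictable}: C(\mu)<\infty\},\qquad R_\mu=R+\int_0^\cdot\mu\,dt.$$
The prices $S_\mu$ in the model $\mu$ are the stochastic exponentials of the components of $R_\mu$.

Let $\XC_\mu(x)$ be the set of nonnegative processes $x+\alpha\bullet R_\mu$, where $\alpha$ is the vector of amounts invested. Let $\YC_\mu(y)$ be the set of \emph{deflators}: strictly positive c\`adl\`ag adapted $G$ with $G(0)=y$ such that $GX$ is a supermartingale for all $X\in\XC_\mu(1)$. It contains the densities used in \cite{OS}. The larger class is needed for existence even without uncertainty \cite[Section 5]{KS}. We call $\mu$ \emph{viable} if $\YC_\mu(1)\ne\emptyset$; see Theorem \ref{A1}. Set
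$$u_\mu(x)=\sup_{X\in\XC_\mu(x)}E[U(X(T))],\qquad v_\mu(y)=\inf_{G\in\YC_\mu(y)}E[V(G(T))].$$

Let $\AC_\mu$ be the set of predictable $R_\mu$-integrable $\pi$ with $\pi\cdot\Delta R>-1$, and put $X_{\pi,\mu}=x\EC(\pi\bullet R_\mu)$. The set $\AC_b$ of bounded elements of $\AC_\mu$ does not depend on $\mu$. For $\pi\in\AC_b$,
\begin{equation}\label{shift}
X_{\pi,\mu}(t)=X_{\pi,\mu_0}(t)\exp\int_0^t\pi\cdot(\mu-\mu_0)ds.
\end{equation}

\begin{definition}[Admissible portfolios]\rm
We write $\pi\in\AC$ if there is $\mu_0\in\MB$ such that $\pi\in\AC_{\mu_0}$ and $\int_0^T(\pi\cdot(\mu-\mu_0))^-dt<\infty$ a.s.\ for all $\mu\in\MB$. Then $X_{\pi,\mu}(T)\in(0,\infty]$ is defined by \eqref{shift}.
\end{definition}

Note that $X_{\pi,\mu}(T)$ is the limit in probability of the terminal wealths of $\pi\one_{\{|\pi|\le k\}}\in\AC_b$. So it does not depend on $\mu_0$. If $\mu$ is viable, it is finite, and hence $\pi\in\AC_\mu$.

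\begin{definition}[Robust primal and dual problems]\rm
Let $I(\pi,\mu)=E[U(X_{\pi,\mu}(T))]+C(\mu)$. A solution of the \emph{primal problem} at $x>0$ is a saddle point $(\hpi,\hmu)\in\AC\times\MB$:
$$I(\pi,\hmu)\le I(\hpi,\hmu)\le I(\hpi,\mu)\quad\text{for all }\pi\in\AC,\ \mu\in\MB.$$
A solution of the \emph{dual problem} at $y>0$ is a pair $(\hG,\hmu)$ attaining
\begin{equation}\label{dual}
v(y)=\inf\big\{E[V(G(T))]+C(\mu):\ \mu\in\MB,\ G\in\YC_\mu(y)\big\}.
\end{equation}
We also put $\uu(x)=\sup_{\pi\in\AC}\inf_{\mu\in\MB}I(\pi,\mu)$ and $\ou(x)=\inf_{\mu\in\MB}\{u_\mu(x)+C(\mu)\}$.
\end{definition}

We say that the \emph{dual value is finite} if $v(y)<\infty$ for some $y$. By Theorem \ref{A2}, $v$ is then finite everywhere. It suffices that $C(-b)<\infty$, because constants are deflators for $\mu=-b$. By scaling, $v$ is nonincreasing, and by Jensen's inequality $v\ge V$.

\begin{remark}\rm
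In \cite{OS} the control is the number of shares, and wealth must stay positive in all models. We use fractions because that requirement already excludes the Merton portfolio. Take $d=1$, constant coefficients, $\sigma\ne0$, no jumps, a constant $\mu$ and a constant $\pi\notin\{0,1\}$. Let $X=X_{\pi,\mu}$ and $0<s<T$. In the model $\mu+\delta\one_{[0,s]}$, holding $\pi X/S_\mu$ shares gives the terminal wealth
$$e^{\delta s}X(T)-(1-\pi)\delta\int_0^se^{\delta t}X(t)dt.$$
If $(1-\pi)\delta>0$, this is negative with positive probability. The strategies of Section \ref{sec3} include all those of \cite{OS}.
\end{remark}

\subsection{Optimal scenario and first order condition}

We need three auxiliary results. The first shows that deflators of different models can be averaged in two ways.

\begin{proposition}[Means of deflators]\label{means}
\begin{enumerate}
\item[(i)] $u_\mu(x)=\sup_{\pi\in\AC_b}E[U(X_{\pi,\mu}(T))]=\sup_{\pi\in\AC}E[U(X_{\pi,\mu}(T))]$. Every $X\in\XC_\mu(x)$ is a limit, uniformly in probability, of processes $X_{\pi,\mu}$ with $\pi\in\AC_b$.
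\end{enumerate}
Now let $G^i\in\YC_{\mu^i}(y_i)$, and let $\lambda_i\ge0$ be finitely many weights with sum $1$.
\begin{enumerate}
\item[(ii)] $\prod_i(G^i)^{\lambda_i}$ is a deflator for $\sum_i\lambda_i\mu^i$.
\item[(iii)] $G=\sum_i\lambda_iG^i$ is a deflator for $\sum_i\lambda_iG^i_-\mu^i/G_-$.
\end{enumerate}
\end{proposition}

\dproof
(i) For $0<\eta<1$, the process $\eta x+(1-\eta)X$ equals $X_{\pi,\mu}$ for some $\pi\in\AC_\mu$. Truncating $\pi$ and letting $\eta\to0$ gives the approximation. Next, let $\xi$ be a limit in probability of $X_{\pi^k,\mu}(T)$ with $\pi^k\in\AC_b$. The processes $\eta x+(1-\eta)X_{\pi^k,\mu}$ also come from $\AC_b$. By Fatou's lemma and concavity, the supremum over $\AC_b$ is at least $\eta U(x)+(1-\eta)E[U(\xi)]$. This proves (i).

By (i) and Fatou's lemma, the deflator property need only be tested on $\pi\in\AC_b$. Let $\mu$ be the averaged perturbation in (ii) or (iii). It lies in $\MB$, since $\rho(\mu)\le\sum_i\rho(\mu^i)$. Put $X=X_{\pi,\mu}$.

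(ii) By \eqref{shift}, $X\prod_i(G^i)^{\lambda_i}=\prod_i(G^iX_{\pi,\mu^i})^{\lambda_i}$. This is a supermartingale by H\"older's inequality.

(iii) By \eqref{shift} and the product rule, $G^iX-\int G^i_-X_-\,\pi\cdot(\mu-\mu^i)dt$ is a local supermartingale. The integrals cancel in the weighted sum over $i$. So $GX$ is a nonnegative local supermartingale.
\fproof

From (i) and $U(x)\le V(y)+xy$ we obtain
\begin{equation}\label{weak}
\uu(x)\le\inf_{\mu\in\MB}\sup_{\pi\in\AC}I(\pi,\mu)=\ou(x)\le v(y)+xy\;;\quad x,y>0.
\end{equation}
Condition (a) says that $z\mapsto U(e^z)$ is convex. It implies $V(0)=U(\infty)=\infty$. It also implies that $z\mapsto V(e^z)$ is convex, because $yV'(y)=-xU'(x)$ when $y=U'(x)$.

\begin{proposition}[Existence of an optimal scenario]\label{exist}
Assume (a) or (b), and that the dual value is finite. Then $v$ is convex, and the dual problem has a solution for every $y>0$.
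\end{proposition}

\dproof
In case (a), Proposition \ref{means}(ii) shows that $z\mapsto v(e^z)$ is convex. Since it is nonincreasing, $v$ is convex. In case (b) we have $C=0$ on $\MB$, and convexity follows from Proposition \ref{means}(iii).

Fix $y$ and a minimizing sequence $(G^n,\mu^n)$ with finite values. Since $V^-(s)/s\to0$ as $s\to\infty$, Fatou's lemma applies to $V$ along nonnegative sequences that are bounded in $L^1$.

\emph{Step 1 (case (b) only).} By Theorem \ref{A4}(i) and Proposition \ref{means}(iii), we may assume that $G^n(T)\to h$ a.s. Then $E[V(h)]\le v(y)$. Put $g=G^1(T)$ and let $0<s<1$. Proposition \ref{means}(iii) gives $v(y)\le E[V((1-s)G^n(T)+sg)]$. The integrands are bounded above by $V(sg)\in L^1$, so $v(y)\le E[V((1-s)h+sg)]$. Hence the quotients
$$s^{-1}\{V((1-s)h+sg)-V(h)\}$$
have nonnegative expectation. They are bounded above by $V(g)-V(h)\in L^1$, and on $\{h=0\}$ they tend to $-\infty$ as $s\to0$. Thus $h>0$ a.s.

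\emph{Step 2.} In both cases $C(\mu^n)$ is bounded, so $(\mu^n)$ is uniformly integrable for $dt\times dP$. By the Dunford--Pettis and Mazur theorems, there are $\tilde\mu^n\in\mathrm{conv}(\mu^k:k\ge n)$ and $\hmu$ such that $\int_0^T|\tilde\mu^n-\hmu|dt\to0$ in $L^1$ and a.s. By Fatou's lemma, $C(\hmu)\le\liminf C(\tilde\mu^n)$. Let $\tilde G^n\in\YC_{\tilde\mu^n}(y)$ be the \emph{geometric} means of the $G^k$ with the same weights.

In case (b), $h_n:=\tilde G^n(T)\to h$ a.s. In case (a), $(\tilde G^n,\tilde\mu^n)$ is still minimizing, so $\limsup E[V(\tilde G^n(T))]\le v(y)-C(\hmu)$. We then choose $h_n\in\mathrm{conv}(\tilde G^k(T):k\ge n)$ converging a.s.\ to some $h$. In both cases we arrive at
\begin{equation}\label{h}
E[V(h)]+C(\hmu)\le v(y),\qquad h>0\ \text{a.s.}
\end{equation}
In case (a), the positivity follows from $V(0)=\infty$.

\emph{Step 3.} Let $\pi\in\AC_b$. By \eqref{shift}, $\xi_n:=\inf_{k\ge n}X_{\pi,\tilde\mu^k}(T)\to X_{\pi,\hmu}(T)$ a.s., and $E[h_n\xi_n]\le xy$. By Fatou's lemma and Proposition \ref{means}(i), $E[hX(T)]\le xy$ for all $X\in\XC_{\hmu}(x)$ and all $x$. So $\hmu$ is viable by Theorem \ref{A1}, and $u_{\hmu}(x)\le E[V(h)]+xy$. By Theorem \ref{A2}, $v_{\hmu}(y)\le E[V(h)]$ and $v_{\hmu}(y)$ is attained. We conclude by \eqref{h}.
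\fproof

Let $(\hG,\hmu)$ solve the dual problem at $y$, with $v(y)<\infty$. Put $x=-v_{\hmu}'(y)$, and let $\hX\in\XC_{\hmu}(x)$ be optimal in the model $\hmu$. By Theorem \ref{A2}, $\hG(T)=U'(\hX(T))$ and
$$M:=\hX\hG$$
is a strictly positive martingale. Hence $\hX=X_{\hpi,\hmu}$ for some $\hpi\in\AC_{\hmu}$.

The next result replaces the maximum principle, and it needs no moment conditions. The measure $Q$ in its proof is that of Kramkov and S\^\i rbu \cite{KSi}. Perturbing a deflator by a stochastic exponential is a device from sensitivity analysis, see \cite{MS}.

\begin{proposition}[First order condition]\label{foc}
In a nondegenerate market, for every $\mu\in\MB$,
\begin{equation}\label{FOC}
M(t)\,\hpi(t)\cdot(\mu(t)-\hmu(t))+\rho(t,\mu(t))-\rho(t,\hmu(t))\ge0\quad\text{a.e.}
\end{equation}
\end{proposition}

\dproof
Define $dQ=(M(T)/M(0))dP$. By Girsanov's theorem \cite[Section III.3]{JS}, there is a $Q$-Brownian motion $B^Q$ which differs from $B$ by a drift, and $N$ has $Q$-compensator $\psi(t,\zeta)\nu(d\zeta)dt$ with $0<\psi<\infty$. We have $1+\hpi\cdot\gamma>0$ almost everywhere for $dt\times d\nu\times dP$. Choose $\chi(\zeta)\in(0,1]$ with $\int\chi\,d\nu\le1$, and put
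$$\hat\gamma=\frac{\gamma}{1+\hpi\cdot\gamma},\qquad w=\frac{\chi}{(1+\psi)(1+|\hat\gamma|^2)},\qquad \Sigma=\sigma\sigma^\top+\int w\psi\,\hat\gamma\hat\gamma^\top d\nu.$$
The matrix $\Sigma$ is finite, and it is invertible a.e.\ by nondegeneracy.

Let $D$ be a predictable set on which $\Sigma^{-1}$, $\sigma$, $\hpi$ and $\mu-\hmu$ are bounded. Put $\delta=(\mu-\hmu)\one_D$, $\eta=-\Sigma^{-1}\delta$, and
$$L=\int_0^\cdot\eta^\top\sigma\,dB^Q+\int_0^\cdot\!\!\int w\,\eta\cdot\hat\gamma\,\big(N(dt,d\zeta)-\psi\,\nu(d\zeta)dt\big).$$
This is a $Q$-martingale with bounded jumps. Suppose first that $L$ and $[L,L]$ are bounded. We claim that, for small $\eps>0$,
$$G^\eps:=\hG\,\EC(\eps L)\exp\Big(-\eps\int_0^\cdot\hpi\cdot\delta\,dt\Big)\in\YC_{\hmu+\eps\delta}(y).$$

Let $\pi\in\AC_b$. The ratio $X_{\pi,\hmu}/\hX=\EC(\Lambda)$ is a positive $Q$-supermartingale, so $\Lambda$ is a local $Q$-supermartingale. Its continuous martingale part is $\int(\pi-\hpi)^\top\sigma\,dB^Q$, and its jumps are $(\pi-\hpi)\cdot\hat\gamma$ at the atoms of $N$. So the $Q$-compensator of $[\Lambda,L]$ is $\int(\pi-\hpi)^\top\Sigma\eta\,dt=-\int(\pi-\hpi)\cdot\delta\,dt$. By \eqref{shift} and Yor's formula,
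$$G^\eps X_{\pi,\hmu+\eps\delta}=M\,\EC\Big(\Lambda+\eps L+\eps[\Lambda,L]+\eps\int_0^\cdot(\pi-\hpi)\cdot\delta\,dt\Big).$$
The last factor is a positive local $Q$-supermartingale. Hence the product is a $P$-supermartingale, and the claim follows.

By optimality of $(\hG,\hmu)$ and convexity of $\rho$,
\begin{equation}\label{quot}
0\le\eps^{-1}E[V(G^\eps(T))-V(\hG(T))]+E\int_0^T\one_D\{\rho(t,\mu)-\rho(t,\hmu)\}dt.
\end{equation}
Uniformly in $\omega$, we have $\ln(G^\eps(T)/\hG(T))=\eps(L(T)-\int_0^T\hpi\cdot\delta\,dt)+O(\eps^2)$. So the difference quotients in \eqref{quot} are dominated by a multiple of
$$-\hG(T)V'(\hG(T)/2)\le4\{V(\hG(T)/4)-V(\hG(T)/2)\}\in L^1.$$
Now $-\hG(T)V'(\hG(T))=M(T)$ and $E[M(T)L(T)]=0$. Hence the first term of \eqref{quot} tends to $E\int_0^TM\,\hpi\cdot\delta\,dt$. Thus the left side of \eqref{FOC} has a nonnegative integral over $D$.

For general $D$, apply this to $D\cap[0,\tau_k]$, where $\tau_k=\inf\{t:|L(t)|+[L,L](t)\ge k\}$, and use dominated convergence. The sets $D$ exhaust $[0,T]\times\Omega$ up to a null set, and all their predictable subsets are allowed. This proves \eqref{FOC}.
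\fproof

\subsection{Relations between the primal and dual solutions}

\begin{theorem}\label{thA}
Assume (a) or (b). Let the market be nondegenerate, with finite dual value.

\noindent{\bf (i) Existence and uniqueness.} The dual problem has a solution for every $y>0$, and the primal problem has a solution for every $x>0$. The function $v$ is convex and $C^1$, and
$$\uu(x)=\ou(x)=\min_{y>0}\{v(y)+xy\}.$$
The portfolio in a saddle point is unique a.e. If $\rho$ is strictly convex, so is the perturbation.

\noindent{\bf (ii) From dual to primal.} Let $(\hG,\hmu)$ solve the dual problem at $y$, with adjoint process $p_2$. Then $p_2=X_{\hpi,\hmu}$ for some $\hpi\in\AC$, with initial value $x=-v'(y)$. The pair $(\hpi,\hmu)$ is a saddle point, and \eqref{dyn} and \eqref{FOC} hold.

\noindent{\bf (iii) From primal to dual.} Let $(\pi',\mu')$ be a saddle point. Then $\mu'$ is viable. If $p_1$ is the adjoint process of $X_{\pi',\mu'}$, then $(p_1,\mu')$ solves the dual problem at $p_1(0)$, and \eqref{dyn} holds.
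\end{theorem}

\dproof
{\bf (ii)} Take $x,\hX,\hpi,M$ as before Proposition \ref{foc}. Then \eqref{dyn} holds. The convex function $v$ lies below the differentiable function $v_{\hmu}+C(\hmu)$ and touches it at $y$. So $v'(y)$ exists and equals $-x$.

For $\mu\in\MB$ put
$$H=\int_0^T\frac{\rho(t,\hmu)-\rho(t,\mu)}{M(t)}\,dt.$$
Since $\inf_tM(t)>0$, this integral converges absolutely. So \eqref{FOC} shows that $\hpi\in\AC$ and
\begin{equation}\label{lower}
X_{\hpi,\mu}(T)\ge\hX(T)e^H.
\end{equation}
As $M$ is a martingale, $M(T)H$ is integrable, with mean $C(\hmu)-C(\mu)$. Moreover
$$U(\hX(T)e^H)\ge U(\hX(T))+M(T)H.$$
In case (a) this is the convexity of $U(e^z)$, and in case (b) we have $H=0$. Taking expectations gives $I(\hpi,\mu)\ge I(\hpi,\hmu)$. On the other hand, for $\pi\in\AC$,
\begin{equation}\label{val}
I(\pi,\hmu)\le u_{\hmu}(x)+C(\hmu)=I(\hpi,\hmu)=v(y)+xy.
\end{equation}

{\bf (i)} By Proposition \ref{exist} and (ii), $v$ is convex and differentiable, hence $C^1$, and $v'<0$. From $v\ge V$ we get $v'(\infty)=0$, and also $v'(0)=-\infty$ if $V(0)=\infty$. If $V(0)<\infty$, we are in case (b) and $v(0)=V(0)$. For any deflator $G$ with $G(0)=1$, Fatou's lemma then gives
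$$\frac{v(y)-v(0)}{y}\le E\Big[\frac{V(yG(T))-V(0)}{y}\Big]\to-\infty\quad\text{as }y\to0.$$
So every $x>0$ is of the form $-v'(y)$. Existence of a saddle point $(\hpi,\hmu)$ and the formula for the value now follow from (ii), \eqref{val} and \eqref{weak}.

Let $(\pi',\mu')$ be another saddle point at $x$. Then $(\pi',\hmu)$ and $(\hpi,\mu')$ are saddle points too. Thus $X_{\pi',\hmu}$ is optimal in the viable model $\hmu$, and it equals $\hX$ by Theorem \ref{A2}. By nondegeneracy, $\pi'=\hpi$ a.e. If $\rho$ is strictly convex, apply \eqref{FOC} to $(\mu'+\hmu)/2$. This shows that \eqref{FOC} for $\mu'$ is strict on $\{\mu'\ne\hmu\}$. Unless this set is null, \eqref{lower} is strict with positive probability, and then $I(\hpi,\mu')>I(\hpi,\hmu)$. Hence $\mu'=\hmu$ a.e.

{\bf (iii)} We have $u_{\mu'}(x)+C(\mu')=\ou(x)<\infty$. Let $X\in\XC_{\mu'}(x)$ and $X'=(x+X)/2$. In case (a), the bound $E[U(X'(T))]\le u_{\mu'}(x)$ and $U(\infty)=\infty$ show that the variables $X(T)$ are bounded in probability.

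In case (b), \eqref{lower} and $I(\hpi,\mu')=I(\hpi,\hmu)$ give $X_{\hpi,\mu'}(T)=\hX(T)$. So $\hX(T)$ is an optimal terminal wealth in the model $\mu'$. Differentiate the expected utility along the segment from $\hX(T)$ to $X'(T)$. Monotone convergence gives $E[\hG(T)X'(T)]\le E[\hG(T)\hX(T)]$, and again the variables $X(T)$ are bounded in probability.

So $\mu'$ is viable in both cases. By Theorem \ref{A2}, $p_1$ is the optimal deflator of the model $\mu'$ at $y'=u_{\mu'}'(x)$, and \eqref{dyn} holds. Finally, $v_{\mu'}(y')+C(\mu')=\ou(x)-xy'\le v(y')$ by \eqref{weak}.
\fproof

\begin{remark}\rm
If $\rho=\rho(m)$ is finite and $C^1$, then \eqref{FOC} reads $\nabla\rho(\hmu)+p_1\hX\hpi=0$. If $\hG$ is a martingale, then $p_1(t)=E[U'(\hX(T))\mid\FC_t]$. These are the constraint and the adjoint process of \cite[Proposition 3.2]{OS}.
\end{remark}

\subsection{Necessity of the two conditions}

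\begin{theorem}\label{thB}
Let $\rho=\rho(m)$ be deterministic and time-independent, and suppose that neither (a) nor (b) holds. Then there are $x,T>0$ and $b\in\RB^d$ with the following property. For all small $\eps>0$, the nondegenerate market $R(t)=bt+\eps(B_1(t),\dots,B_d(t))$ has finite dual value and satisfies $\uu(x)<\ou(x)$. In particular, it has no saddle point at $x$.
\end{theorem}

\dproof
\emph{Step 1: the parameters.} Take $m_0$ with $0<\rho(m_0)<\infty$. The function $s\mapsto\rho(sm_0)$ is finite and convex on $[0,1]$, and positive near $1$. So there is a multiple $m$ of $m_0$ such that $r(s):=\rho(sm)$ is finite near $1$ and differentiable at $1$, with $r'(1)\ge r(1)>0$. Put $b=-m$. Then $C(-b)<\infty$, so the dual value is finite.

Given $x$, write $f(z)=U(xe^z)$, $\lambda=f'(0)$ and $a^*=r'(1)/\lambda$. We can choose $x$, $T$ and $\delta^*\in\RB$ so that
\begin{equation}\label{choice}
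f(\delta^*a^*T)+Tr(1-\delta^*)<c:=U(x)+Tr(1)\le U(\infty).
\end{equation}
Indeed, if $U(\infty)<\infty$, take $x=1$, $\delta^*=1$ and $T=(U(\infty)-U(1))/r(1)$. If $U(\infty)=\infty$, use the failure of (a) to find $x$ and $h$ with $f(h)<f(0)+\lambda h$. Put $\delta^*=h/(a^*T)$. Then $T(r(1-\delta^*)-r(1))\to-\lambda h$ as $T\to\infty$, so \eqref{choice} holds for large $T$.

\emph{Step 2: $\liminf_{\eps\to0}\ou(x)\ge c$.} Let $\eta>0$. By Jensen's inequality and lower semicontinuity, there is $d_0>0$ such that, for every $\mu$,
$$\int_0^T\rho(\mu)dt\ge Tr(1)-\eta\quad\text{on }\{D\le d_0\},\qquad\text{where }D:=\int_0^T|\mu-m|dt.$$
Against $\mu$, use $\pi=\eps^{-1/2}(\mu-m)/|\mu-m|$, with $0/0=0$. Then $X_{\pi,\mu}(T)=x\exp(\eps^{-1/2}D+L)$, where $E|L|\le\sqrt{\eps T}+\eps T$. The wealth process $(x+X_{\pi,\mu})/2$ shows that $u_\mu(x)+C(\mu)$ is at least
$$E\Big[\min\Big\{U\big(\tfrac x2(1+e^L)\big)+Tr(1)-\eta,\ \ U\big(\tfrac x2(1+e^{L+d_0/\sqrt\eps})\big)\Big\}\Big].$$
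The integrand is bounded below. As $\eps\to0$ it tends to $c-\eta$ in probability, uniformly in $\mu$. Fatou's lemma gives the claim.

\emph{Step 3: $\limsup_{\eps\to0}\uu(x)<c$.} Otherwise there are $\eps_n\to0$ and admissible $\pi_n$ with $\inf_\mu I(\pi_n,\mu)\ge c-o(1)$. In the model $\mu=m$ the returns are martingales. So $\xi_n=X_{\pi_n,m}(T)/x$ satisfies $E[\xi_n]\le1$ and $E[U(x\xi_n)]\ge U(x)-o(1)$. The nonnegative variables $U(x)+\lambda(\xi_n-1)-U(x\xi_n)$ therefore tend to $0$ in $L^1$. By strict concavity $\xi_n\to1$ in probability. Since $E[\xi_n]\le1$, the convergence also holds in $L^1$.

Put $a_n=\pi_n\cdot b$. Let $\delta_n$ be real predictable processes such that $\delta_na_n$ and $r(1-\delta_n)$ are uniformly bounded. In the model $(1-\delta_n)m$ the terminal wealth is $x\xi_ne^{H_n}$, with $H_n=\int_0^T\delta_na_ndt$. By concavity, $U(x\xi_ne^{H_n})\le f(H_n)+f'(H_n)(\xi_n-1)$. Hence
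\begin{equation}\label{test}
\liminf_{n\to\infty}E\Big[f\Big(\int_0^T\delta_na_n\,dt\Big)+\int_0^Tr(1-\delta_n)dt\Big]\ge c.
\end{equation}

First take $\delta_n=-s\,\mathrm{sgn}(a_n-a^*)/(1+|a_n|)$ with $s>0$ small. The expectation in \eqref{test} equals
$$c-s\lambda\,E\int_0^T\frac{|a_n-a^*|}{1+|a_n|}dt+o(s),$$
where $o(s)$ is uniform in $n$. Letting $n\to\infty$ and then $s\to0$, we find that $a_n\to a^*$ in measure. Now take $\delta_n=\delta^*\one_{\{|a_n-a^*|\le1\}}$. By bounded convergence, \eqref{test} contradicts \eqref{choice}.
\fproof

\section{Robust duality with nonanticipative strategies}\label{sec3}

We now let the portfolio react to the perturbation. This closes the gap of Theorem \ref{thB} when there is an untraded source of noise, and it allows a much wider class of uncertainty.

\subsection{General model uncertainty}

In this section $\mu$ is a predictable process with values in a Euclidean space, and
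$$dR_\mu(t)=b(t,\mu(t))dt+\sigma(t,\mu(t))dB(t)+\int\gamma(t,\mu(t),\zeta)\tN(dt,d\zeta).$$
The coefficients and the penalty $\rho\ge0$ are predictable in $(t,\omega)$ and jointly measurable. We drop convexity, semicontinuity, growth and nondegeneracy. Let $\MB$ be any nonempty set of controls that satisfy \eqref{int} and $C(\mu)<\infty$. We assume that $\MB$ is stable under \emph{pasting}: $\mu\one_D+\mu'\one_{D^c}\in\MB$ for $\mu,\mu'\in\MB$ and predictable $D$. The functions $u_\mu,v_\mu,\ou,v$ and the dual problem are defined as before. Our assumptions are:
\begin{enumerate}
\item[(R1)] Every $\mu\in\MB$ is viable.
\item[(R2)] For every $x>0$ and every finite $F\subset\MB$, the variables $U^+(X(T))$ are uniformly integrable as $X$ ranges over $\XC_\mu(x)$ and $\mu$ over the pastings of elements of $F$.
\item[(R3)] There is a real $\{\FC_t\}$-Brownian motion $W$ with $[W,R_\mu]=0$ for all $\mu\in\MB$.
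\end{enumerate}

\begin{remark}\rm
Condition (R2) holds whenever $U$ is bounded above. Both (R1) and (R2) hold if $b(t,\mu)=\sigma(t,\mu)\theta_\mu$ with $\theta_\mu$ predictable and bounded; the bound may depend on $\mu$. Indeed, the deflators $\EC(-\theta_\mu\bullet B)$ and H\"older's inequality bound $E[X(T)^q]$ for every $q\in(0,1)$, while $U^+(x)\le\mathrm{const}\,(1+x^{q'})$ for some $q'<1$ \cite[Section 6]{KS}.

Condition (R3) holds if one component of $B$ does not enter the returns. It also holds if $\sigma$ does not depend on $\mu$ and $B$ has more than $d$ components. In that case, integrate a predictable unit vector in the kernel of $\sigma$ against $B$.
\end{remark}

Two controls separate at the stopping time
$$\tau_{\mu\mu'}=\inf\Big\{t:\int_0^t\one_{\{\mu\ne\mu'\}}ds>0\Big\}\wedge T.$$
We have $R_\mu=R_{\mu'}$ on $[0,\tau_{\mu\mu'}]$. For fixed $(t,\omega)$, the relation $t\le\tau_{\mu\mu'}$ is an equivalence relation. The following notion is that of Elliott and Kalton \cite{EK}, in the form used by Buckdahn and Li \cite{BL}.

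\begin{definition}\rm
A \emph{nonanticipative strategy} with capital $x$ is a map $\mu\mapsto\alpha[\mu]$ such that $X[\mu]:=x+\alpha[\mu]\bullet R_\mu\in\XC_\mu(x)$ and $\alpha[\mu]=\alpha[\mu']$ a.e.\ on $[0,\tau_{\mu\mu'}]$. Its payoff is $I(\alpha,\mu)=E[U(X[\mu](T))]+C(\mu)$. Saddle points are defined as before.
\end{definition}

\subsection{Plans and randomized scenarios}

It is easier to take limits of wealth levels than of portfolios. Let $\mathcal Z_\mu$ be the set of local martingale deflators of the model $\mu$; see Theorem \ref{A1}. Stopping times denoted by $\tau,\tau'$ take values in $[0,T]$.

\begin{definition}\rm
A \emph{plan} on $F\subset\MB$ with capital $x$ is a family of nonnegative $\FC_\tau$-measurable variables $Z_\mu(\tau)$, indexed by $\mu\in F$ and stopping times $\tau$, such that:
\begin{enumerate}
\item[(P1)] $Z_\mu(\tau)=Z_{\mu'}(\tau')$ a.s.\ on $\{\tau=\tau'\le\tau_{\mu\mu'}\}$;
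\item[(P2)] $Z_\mu(0)\le x$, and $E[Y(\tau')Z_\mu(\tau')\one_A]\le E[Y(\tau)Z_\mu(\tau)\one_A]$ for all $\tau\le\tau'$, $A\in\FC_\tau$ and $Y\in\mathcal Z_\mu$.
\end{enumerate}
\end{definition}

We work at all stopping times because taking right limits would destroy (P1) at $\tau_{\mu\mu'}$. Optional strong supermartingales are used as limit objects in a similar way by Czichowsky and Schachermayer \cite{CS}.

\begin{proposition}[Plans can be financed]\label{finance}
Assume (R1). For every plan $Z$ on $F$, there is a nonanticipative strategy defined on $F$, with the same capital, such that $X[\mu](T)\ge Z_\mu(T)$ for all $\mu\in F$.
\end{proposition}

\dproof
\emph{Step 1: a c\`adl\`ag majorant.} By Theorem \ref{A3}(i), the variables $Z_\mu(\tau)$ are the values of an optional process $Z=Z_\mu$, and $YZ$ is an optional strong supermartingale for each $Y\in\mathcal Z_\mu$. By (P1) and the optional section theorem, $Z_\mu=Z_{\mu'}$ on $[0,\tau_{\mu\mu'}]$. Put
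$$A(t)=\sum_{s<t}(Z(s)-Z(s+)),\qquad \tilde Z=Z+A.$$
By Theorem \ref{A3}(ii) and $\inf_tY(t)>0$, the process $A$ is finite and nondecreasing. So $\tilde Z\ge Z$ is c\`adl\`ag and $\tilde Z(0)\le x$. Also $\tilde Z_\mu=\tilde Z_{\mu'}$ on $[0,\tau_{\mu\mu'}]$. Integration by parts gives
$$Y(t)A(t)=\sum_{s<t}Y(s)(Z(s)-Z(s+))+(A\bullet Y)(t).$$
Hence $Y\tilde Z$ is a nonnegative local supermartingale, by Theorem \ref{A3}(ii) again. By Theorem \ref{A3}(iii), the set
$$\HC_\mu=\{\alpha:\ \alpha\text{ is $R_\mu$-integrable and }\alpha\bullet R_\mu-\tilde Z\text{ is nondecreasing}\}$$
is nonempty. Its elements satisfy $x+\alpha\bullet R_\mu\ge\tilde Z\ge0$. It is convex and stable under predictable pasting.

\emph{Step 2: $\HC_\mu$ has a unique element of a.e.\ smallest norm.} By pasting, there are $\alpha_n\in\HC_\mu$ such that $|\alpha_n|$ decreases to $a:=\operatorname{ess\,inf}_{\alpha\in\HC_\mu}|\alpha|$. By convexity,
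$$|\alpha_n-\alpha_l|^2\le2|\alpha_n|^2+2|\alpha_l|^2-4a^2\quad\text{a.e.}$$
So $\alpha_n\to\alpha^*$ a.e., with $|\alpha^*|=a$. The same inequality gives uniqueness. It remains to show that $\alpha^*\in\HC_\mu$.

Put $D_k=\{|\alpha_1|\le k\}$. By dominated convergence for stochastic integrals,
$$A^k:=(\alpha^*\one_{D_k})\bullet R_\mu-\one_{D_k}\bullet\tilde Z$$
is nondecreasing. Thus $\beta_k=\alpha^*\one_{D_k}+\alpha_1\one_{D_k^c}\in\HC_\mu$, and $A^k(T)\le x+(\beta_k\bullet R_\mu)(T)$. By (R1) these variables are bounded in probability. Since $A^k=\one_{D_k}\bullet A^{k+1}$, the $A^k$ converge in variation to a finite nondecreasing process $A^\infty$, and
$$(\alpha^*\one_{D_k})\bullet R_\mu=\one_{D_k}\bullet(\tilde Z+A^\infty).$$
By Theorem \ref{A4}(ii), $\alpha^*$ is $R_\mu$-integrable and belongs to $\HC_\mu$.

\emph{Step 3.} Let $\alpha[\mu]$ be this element, and put $\tau=\tau_{\mu\mu'}$. Then $\alpha[\mu']\one_{[0,\tau]}+\alpha[\mu]\one_{(\tau,T]}\in\HC_\mu$, and the same holds with $\mu$ and $\mu'$ exchanged. So $|\alpha[\mu]|=|\alpha[\mu']|$ a.e.\ on $[0,\tau]$. By uniqueness, $\alpha[\mu]=\alpha[\mu']$ a.e.\ there.
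\fproof

Let $\UC$ be an ultrafilter on a set of indices $\iota$. For uniformly bounded variables $w_\iota\ge0$ and finite variables $\xi_\iota\ge0$, put
$$\Lim(w_\iota,\xi_\iota)=\sup_k\Lambda_k,\qquad\Lambda_k=\lim_\UC w_\iota(\xi_\iota\wedge k)\quad(\text{weak$^*$ limit in }L^\infty).$$
The sequence $\Lambda_k$ is nondecreasing. This operation preserves measurability for a sub-$\sigma$-field, and it preserves equalities on a fixed event.

\begin{proposition}\label{jensen}
Suppose that $w_\iota\to1$ weak$^*$ along $\UC$ and that the $U^+(\xi_\iota)$ are uniformly integrable. Then $\lim_\UC E[w_\iota U(\xi_\iota)]\le E[U(\Lim(w_\iota,\xi_\iota))]$.
\end{proposition}

\dproof
For $\eta>0$ we have $U(\xi_\iota\wedge k)\le U(\Lambda_k+\eta)+U'(\Lambda_k+\eta)(\xi_\iota\wedge k-\Lambda_k)$, and the coefficients are bounded. Multiply by $w_\iota$, take expectations, pass to the limit and let $\eta\to0$. This gives $\lim_\UC E[w_\iota U(\xi_\iota\wedge k)]\le E[U(\Lambda_k)]$. Finally, $\sup_\iota E[(U(\xi_\iota)-U(k))^+]\to0$ as $k\to\infty$. This is clear if $U(\infty)<\infty$, and it follows from uniform integrability otherwise.
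\fproof

The next proposition is the main step. A single control can imitate a lottery over finitely many controls, without disclosing the outcome before these controls separate. The process $\Pi$ in the proof has the form of Wonham's filter \cite{W}. Martingales of beliefs are a standard tool in games with incomplete information; see for example \cite{CaR}.

\begin{proposition}[Imitating a lottery]\label{lottery}
Assume (R1)--(R3). Let $\mu^1,\dots,\mu^n\in\MB$, and let $\lambda_i>0$ have sum $1$. There is a sequence $(\bar\mu^K)$ in $\MB$ with the following property. For every $x>0$, some plan $Z$ on $\{\mu^1,\dots,\mu^n\}$ with capital $x$ satisfies
\begin{equation}\label{lot}
\limsup_{K\to\infty}\{u_{\bar\mu^K}(x)+C(\bar\mu^K)\}\le\sum_i\lambda_i\big\{E[U(Z_{\mu^i}(T))]+C(\mu^i)\big\}.
\end{equation}
\end{proposition}

\dproof
\emph{Step 1: the controls.} Write $\tau_{ij}=\tau_{\mu^i\mu^j}$ and $g_i(t)=\min\{j:t\le\tau_{ij}\}$. These processes are predictable. We have $g_i=g_j$ on $[0,\tau_{ij}]$, and $|g_i-g_j|\ge1$ afterwards. For $K\in\{2,4,8,\dots\}$ solve
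$$d\Pi_i=H_i\,dW,\qquad H_i:=K\Pi_i\Big(g_i-\sum_j\Pi_jg_j\Big),\qquad\Pi_i(0)=\lambda_i.$$
We omit $K$ from the notation for $\Pi_i$, $H_i$ and the objects $\ell$, $D_i$ below. The coefficients are locally Lipschitz. Each $\Pi_i/\lambda_i$ is a stochastic exponential, and $1-\sum_i\Pi_i$ solves a linear equation with initial value $0$. So the solution is global, the $\Pi_i$ are positive martingales with sum $1$, and
\begin{equation}\label{same}
\Pi_i/\lambda_i=\Pi_j/\lambda_j\quad\text{on }[0,\tau_{ij}].
\end{equation}
Let $\ell(t)$ be the smallest index $j$ maximizing $\Pi_j(t)$, and define $\bar\mu^K(t)=\mu^{\ell(t)}(t)$. Outside the predictable set $D_i=\{(t,\omega):t>\tau_{i\ell(t)}\}$ we have $\bar\mu^K=\mu^i$ a.e.

\emph{Step 2: estimates.} By the exponential formula, $\sqrt{\Pi_i\Pi_j}\,\exp\big(\frac{K^2}8\int_0^\cdot(g_i-g_j)^2dt\big)$ is a positive local martingale with initial value at most $1$. Its supremum exceeds $K$ with probability at most $1/K$. By the Borel--Cantelli lemma, a.s.\ for all large $K$,
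$$\Pi_i(t)\Pi_j(t)\le K^2e^{-K^2(t-\tau_{ij})^+/4}\;;\quad t\in[0,T].$$
Since $\Pi_\ell\ge1/n$, both $|H_i|/K$ and $\Pi_i\one_{D_i}$ are at most $n\sum_j\Pi_i\Pi_j\one_{\{t>\tau_{ij}\}}$. Hence, almost surely,
\begin{equation}\label{ptw}
H_i(t)\to0\quad\text{and}\quad\Pi_i(t)\one_{D_i}(t)\to0\quad\text{for every }t.
\end{equation}
Also $E\int_0^TH_i^2dt\le1$, so $|H_i|\to0$ weakly in $L^2(dt\times dP)$. By localization,
\begin{equation}\label{cross}
\int_0^T|\vartheta H_i|\,dt\to0\ \text{ in probability, if $\vartheta$ is predictable and }\int_0^T\vartheta^2dt<\infty\text{ a.s.}
\end{equation}
For $\xi\in L^2(\FC_T)$, let $\int_0^T\vartheta\,dW$ be its projection on the square integrable integrals of $W$. Then $E[\xi(\Pi_i(T)-\lambda_i)]=E\int_0^T\vartheta H_i\,dt\to0$. Since $\Pi_i$ is bounded, $\Pi_i(T)/\lambda_i\to1$ weak$^*$ in $L^\infty$. Together with \eqref{ptw} and dominated convergence, this gives
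\begin{align}
C(\bar\mu^K)&=\sum_iE\int_0^T\Pi_i\,\rho(t,\bar\mu^K)dt\nonumber\\
&=\sum_iE\Big[\Pi_i(T)\int_0^T\rho(t,\mu^i)dt\Big]+o(1)\to\sum_i\lambda_iC(\mu^i).\label{cost}
\end{align}

\emph{Step 3: the plan.} Fix $x$. Choose $X^K\in\XC_{\bar\mu^K}(x)$ with $E[U(X^K(T))]\ge u_{\bar\mu^K}(x)-1/K$. Choose a free ultrafilter along which the sequence on the left of \eqref{lot} tends to its upper limit. Put
$$Z_{\mu^i}(\tau)=\Lim\big(\Pi_i(\tau)/\lambda_i,\,X^K(\tau)\big).$$
Then $Z_{\mu^i}(0)=x$, and (P1) follows from \eqref{same}. Write $E[U(X^K(T))]=\sum_iE[\Pi_i(T)U(X^K(T))]$. Inequality \eqref{lot} then follows from (R2), Proposition \ref{jensen} and \eqref{cost}.

\emph{Step 4: property (P2).} Fix $i$ and $Y=\EC(L^i)\in\mathcal Z_{\mu^i}$. For $j\ne i$ choose $\EC(L^j)\in\mathcal Z_{\mu^j}$. Put
$$\bar L=L^i+\sum_j\one_{D_i\cap\{\ell=j\}}\bullet(L^j-L^i),\qquad Y^K=\EC\big(\bar L+(H_i/\Pi_i)\bullet W\big).$$
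By pasting, $R_{\bar\mu^K}+[R_{\bar\mu^K},\bar L]$ is a local martingale. By (R3), it follows that $Y^K\in\mathcal Z_{\bar\mu^K}$. Yor's formula gives
$$Y^K=Y\,\frac{\Pi_i}{\lambda_i}\,\Gamma^K,\qquad\Gamma^K=\frac{\EC(\bar L)}{\EC(L^i)}\exp\Big(-\int_0^\cdot\frac{H_i}{\Pi_i}\,d[\bar L,W]\Big).$$
Fix $\eta>0$ and let $\varsigma=\inf\{t:|\Gamma^K(t)-1|>\eta\}$, with $\inf\emptyset=\infty$. We claim that
\begin{equation}\label{exit}
E[\Pi_i(T)\one_{\{\varsigma\le T\}}]\to0.
\end{equation}

Let $\eta'>0$ and $\Omega_K=\{\min_t\Pi_i(t)>\eta'\}$. On $\Omega_K$, the process $\bar L$ does not change if $D_i$ is replaced by $D_i\cap\{\Pi_i\ge\eta'\}$. By \eqref{ptw}, the indicator of this set a.s.\ tends to $0$ for every $t$. By dominated convergence, the modified $\bar L$ tends to $L^i$ in the semimartingale topology. So its stochastic exponential tends to $\EC(L^i)$ uniformly in probability.

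By the Kunita--Watanabe inequality, $d[L^j,W]=\vartheta_jdt$ with $\vartheta_j$ predictable and $\int_0^T\vartheta_j^2dt<\infty$. On $\Omega_K$, the exponent in $\Gamma^K$ is at most $\frac1{\eta'}\sum_j\int_0^T|\vartheta_jH_i|dt$ in absolute value. By \eqref{cross}, we conclude that $P(\Omega_K\cap\{\varsigma\le T\})\to0$. By optional stopping, $E[\Pi_i(T)\one_{\Omega_K^c}]\le\eta'$. This proves \eqref{exit}.

For each $k$, the process $Y^K(X^K\wedge k)\one_{[0,\varsigma)}$ is a supermartingale. At a stopping time $\tau$, it differs from $Y(\tau)\lambda_i^{-1}\Pi_i(\tau)(X^K(\tau)\wedge k)$ by at most
$$k\lambda_i^{-1}Y(\tau)\big(\eta+\Pi_i(\tau)\one_{\{\varsigma\le\tau\}}\big).$$
We have $E[\Pi_i(\tau)\one_{\{\varsigma\le\tau\}}]=E[\Pi_i(T)\one_{\{\varsigma\le\tau\}}]\to0$. Since $Y(\tau)\in L^1$, the mean of the error has upper limit at most $k\eta/\lambda_i$. Write the supermartingale inequality between $\tau$ and $\tau'$ on a set $A\in\FC_\tau$. Pass to the limit along the ultrafilter, then let $\eta\to0$, and then $k\to\infty$. This gives (P2).
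\fproof

\subsection{Relations between the robust problems}

\begin{theorem}\label{thC}
Assume (R1)--(R3).

\noindent{\bf (i) Existence and absence of a gap.} The function $v$ is finite and convex. For every $x>0$ there is a nonanticipative strategy $\hat\alpha$ such that
\begin{equation}\label{minimax}
\inf_{\mu\in\MB}I(\hat\alpha,\mu)=\sup_\alpha\inf_{\mu\in\MB}I(\alpha,\mu)=\ou(x)=\inf_{y>0}\{v(y)+xy\}.
\end{equation}

\noindent{\bf (ii) From dual to primal.} Let $(\hG,\hmu)$ solve the dual problem at $y$. Then $v'(y)$ exists. If $\hat\alpha$ is as in (i) for $x=-v'(y)$, then $(\hat\alpha,\hmu)$ is a saddle point, and $X[\hmu]$ and $\hG$ satisfy \eqref{dyn}.

\noindent{\bf (iii) From primal to dual.} Let $(\alpha,\hmu)$ be a saddle point, and let $p_1$ be the adjoint process of $X[\hmu]$. Then $(p_1,\hmu)$ solves the dual problem at $p_1(0)$, and \eqref{dyn} holds.
\end{theorem}

\dproof
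{\bf (i)} By (R1) and (R2), Theorem \ref{A2} applies in every model. So $v$ and $\ou$ are finite, and the last equality in \eqref{minimax} follows by exchanging two infima. Clearly $\inf_\mu I(\alpha,\mu)\le\ou(x)$ for every $\alpha$. We construct a strategy that attains this bound.

\emph{Step 1: finite families.} Let $F=\{\mu^1,\dots,\mu^n\}$ and $\eps>0$. Let $\mathcal C$ be the set of $r\in\RB^n$ for which some plan on $F$ with capital $x$ satisfies $r_i\le E[U(Z_{\mu^i}(T))]+C(\mu^i)$ for all $i$. This set is nonempty and convex. It is bounded above by Proposition \ref{finance}.

Suppose that $\mathcal C$ does not meet $(\ou(x)-\eps,\infty)^n$. By separation, there is a probability vector $\lambda$ with $\lambda\cdot r\le\ou(x)-\eps$ on $\mathcal C$. After mixing $\lambda$ with a small multiple of the uniform vector, all $\lambda_i$ are positive and $\lambda\cdot r\le\ou(x)-\eps/2$ on $\mathcal C$. This contradicts \eqref{lot}, whose left side is at least $\ou(x)$. So for each $\iota=(F,\eps)$ there is a plan $Z^\iota$ on $F$ with
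$$E[U(Z^\iota_\mu(T))]+C(\mu)>\ou(x)-\eps\;;\quad\mu\in F.$$

\emph{Step 2: all of $\MB$.} Direct the pairs $\iota$ by increasing $F$ and decreasing $\eps$, and take an ultrafilter that contains all tails. Put $Z^\iota_\mu=0$ for $\mu\notin F$, and
$$Z_\mu(\tau)=\Lim(1,Z^\iota_\mu(\tau)).$$
Each $Z^\iota\wedge k$ is a plan on $F$, because a minimum of two supermartingale families is again one. Properties (P1) and (P2) involve at most two controls at a time, and they pass to weak$^*$ limits and to increasing limits. So $Z$ is a plan on $\MB$.

For fixed $\mu$, the variables $U^+(Z^\iota_\mu(T))$ are uniformly integrable, by Proposition \ref{finance} and (R2). Proposition \ref{jensen} gives $E[U(Z_\mu(T))]+C(\mu)\ge\ou(x)$. Proposition \ref{finance} now provides $\hat\alpha$.

\emph{Step 3: convexity of $v$.} Let $y=\lambda_1y_1+\lambda_2y_2$ with $\lambda_i>0$ and $\lambda_1+\lambda_2=1$. Take $\mu^1,\mu^2\in\MB$ and $0<s<1$, and put $J=\sum_i\lambda_i\{v_{\mu^i}(sy_i)+C(\mu^i)\}$. Let $f_K=u_{\bar\mu^K}+C(\bar\mu^K)$, with $\bar\mu^K$ from Proposition \ref{lottery}. By \eqref{lot}, Proposition \ref{finance} and Theorem \ref{A2},
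$$\limsup_Kf_K(x)\le J+sxy\quad\text{for all }x>0,\qquad v(y)\le\sup_{x>0}\{f_K(x)-xy\}.$$
Choose $x_1>1$ with $J-(1-s)x_1y<U(1)-y$. The functions $f_K$ are concave and $f_K(1)\ge U(1)$. So for large $K$ the supremum may be restricted to $(0,x_1]$. The $f_K$ are also nondecreasing, so a finite grid of mesh $\eta$ in $(0,x_1]$ gives $v(y)\le J+\eta y$. Let $\eta\to0$ and $s\to1$, and take the infimum over $\mu^1$ and $\mu^2$.

{\bf (ii)} The convex function $v$ is touched from above at $y$ by $v_{\hmu}+C(\hmu)$. So $v'(y)=v_{\hmu}'(y)=-x$, and $y$ attains the last infimum in \eqref{minimax}. Hence, for all $\alpha$ and $\mu$,
$$I(\alpha,\hmu)\le u_{\hmu}(x)+C(\hmu)=v(y)+xy=\ou(x)\le I(\hat\alpha,\mu).$$
Thus $(\hat\alpha,\hmu)$ is a saddle point, and $X[\hmu]$ is optimal in the model $\hmu$. Theorem \ref{A2} gives \eqref{dyn}.

{\bf (iii)} Any $x+\beta\bullet R_{\hmu}\in\XC_{\hmu}(x)$ is produced by the nonanticipative strategy $\mu\mapsto\beta\one_{[0,\tau_{\mu\hmu}]}$. So $X[\hmu]$ is optimal in the model $\hmu$, and $u_{\hmu}(x)+C(\hmu)=\inf_\mu I(\alpha,\mu)\le\ou(x)$. By Theorem \ref{A2}, $p_1$ is the optimal deflator of that model at $y=u_{\hmu}'(x)$, and \eqref{dyn} holds. Finally, $v_{\hmu}(y)+C(\hmu)\le\ou(x)-xy\le v(y)$.
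\fproof

\begin{remark}\rm
The strategy $\hat\alpha$ is obtained by a compactness argument. Each $\hat\alpha[\mu]$ is predictable, but we claim no regularity of the map $\mu\mapsto\hat\alpha[\mu]$. We do not know whether (R3) can be removed for drift uncertainty with a convex penalty.
\end{remark}

\subsection{Examples}

In both examples only the drift is uncertain, $\rho(m)=|m|^2/2$, and $\MB$ is as in Section \ref{sec2}.

\begin{example}\rm
Let $U(x)=\ln x$, or $U(x)=x^p/p$ with $0<p<1$. Theorem \ref{thA} gives a unique saddle point in every nondegenerate market with $E\int_0^T|b|^2dt<\infty$. No bound on the market price of risk is needed.

For the logarithm we have $M\equiv1$, so \eqref{FOC} gives $\hmu=-\hpi$, with or without jumps. If $d=1$ and there are no jumps, the optimal fraction in the model $\hmu$ is $(b+\hmu)/\sigma^2$. Therefore
$$\hpi(t)=-\hmu(t)=\frac{b(t)}{1+\sigma^2(t)}.$$
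This agrees with \cite[Example 3.1]{OS} when $\sigma^2=1$, and corrects the formula given there for other $\sigma$.
\end{example}

\begin{example}\rm
Let $U(x)=x^p/p$ with $p<0$. Let $B=(B_1,B_2)$ and $R(t)=bt+\sigma B_1(t)$, with nonzero constants $b$ and $\sigma$. Suppose that $\pi\in\AC$ is not a.e.\ zero. The perturbation $-k\,\mathrm{sgn}(\pi)$ costs at most $k^2T/2$, and it multiplies the terminal wealth by $\exp(-k\int_0^T|\pi|dt)$. So the expected utility tends to $-\infty$ at least exponentially fast in $k$, and $\inf_\mu I(\pi,\mu)=-\infty$. Hence $\uu(x)=U(x)$: an investor who cannot react stays out of the market.

On the other hand, $\ou(x)>U(x)$. Otherwise there would be $\mu_n$ with $C(\mu_n)\to0$ and $u_{\mu_n}(x)\to U(x)$. But \eqref{shift} and the Fatou argument of Proposition \ref{means}(i) give $\liminf u_{\mu_n}(x)\ge u_0(x)>U(x)$. Conditions (R1)--(R3) hold, with the deflators $\EC(-\sigma^{-1}(b+\mu)\bullet B_1)$ and $W=B_2$. By Theorem \ref{thC}, a nonanticipative strategy guarantees the larger value $\ou(x)$.
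\end{example}

\appendix
\section{Results on a single model and on semimartingales}\label{app}

Fix a model $\mu$. Let $\mathcal Z_\mu$ be the set of strictly positive local martingales $Y=\EC(L)$ such that $YS_\mu$ is a local martingale. Equivalently, $R_\mu+[R_\mu,L]$ is a local martingale. We have $\mathcal Z_\mu\subset\YC_\mu(1)$.

\begin{theorem}[\cite{KK}, \cite{TS}]\label{A1}
The following are equivalent: the set $\{X(T):X\in\XC_\mu(1)\}$ is bounded in probability; $\YC_\mu(1)\ne\emptyset$; $\mathcal Z_\mu\ne\emptyset$.
\end{theorem}

The next result is Theorem 2.2 and Lemma 6.3 of \cite{KS}. For its validity under viability alone, see \cite[Remark 2.5]{CCFM}.

\begin{theorem}\label{A2}
Let $\mu$ be viable, and let $u_\mu(x)<\infty$ for some $x$. Then $u_\mu$ and $v_\mu$ are finite and $C^1$ on $(0,\infty)$, and
$$u_\mu(x)=\min_{y>0}\{v_\mu(y)+xy\},\qquad v_\mu(y)=\max_{x>0}\{u_\mu(x)-xy\}.$$
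Both $u_\mu(x)$ and $v_\mu(y)$ have unique optimizers $X$ and $G$. If $y=u_\mu'(x)$, or equivalently $x=-v_\mu'(y)$, then $G(T)=U'(X(T))$ and $XG$ is a strictly positive martingale.

Moreover, if $g>0$ is integrable and $E[V^+(g)]<\infty$, then $V(sg)\in L^1$ for all $s>0$.
\end{theorem}

\begin{theorem}\label{A3}
\begin{enumerate}
\item[(i)] {\rm(Aggregation, \cite{DL}.)} Let $\xi(\tau)\ge0$ be integrable and $\FC_\tau$-measurable for each stopping time $\tau$. Suppose that $\xi(\tau)=\xi(\tau')$ on $\{\tau=\tau'\}$, and that $E[\xi(\tau')\mid\FC_\tau]\le\xi(\tau)$ for $\tau\le\tau'$. Then the $\xi(\tau)$ are the values of an optional process, called an optional strong supermartingale.
\item[(ii)] {\rm(Mertens decomposition, \cite[Appendix I]{DM}.)} Such a process has left and right limits, and $\xi(t)\ge\xi(t+)$. The process $\xi(t)+\sum_{s<t}(\xi(s)-\xi(s+))$ is a c\`adl\`ag local supermartingale.
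\item[(iii)] {\rm(Optional decomposition, \cite{SY}.)} Let $\mathcal Z_\mu\neq\emptyset$, and let $Z\ge0$ be c\`adl\`ag and adapted. If $YZ$ is a supermartingale for all $Y\in\mathcal Z_\mu$, then $\alpha\bullet R_\mu-Z$ is nondecreasing for some $R_\mu$-integrable $\alpha$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{A4}
\begin{enumerate}
\item[(i)] {\rm(\cite[Lemma A1.1]{DS}.)} If $\xi_n\ge0$ are bounded in $L^1$, there are $h_n\in\mathrm{conv}(\xi_k:k\ge n)$ that converge a.s.\ to an integrable variable.
\item[(ii)] {\rm(\cite{CMS}, \cite{Ka}.)} Let $R$ and $Z$ be semimartingales, and let $\alpha$ be predictable. Let $D_k$ be predictable sets increasing to $[0,T]\times\Omega$. Suppose that each $\alpha\one_{D_k}$ is $R$-integrable, with $(\alpha\one_{D_k})\bullet R=\one_{D_k}\bullet Z$. Then $\alpha$ is $R$-integrable and $\alpha\bullet R=Z-Z(0)$.
\end{enumerate}
\end{theorem}

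\end{document}
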